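# Computing Entropy Rate Of Automaton Sources: Two Counterexamples & A Short Proof Of A Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy rate estimated from a finite data stream needs an error bar. Chattopadhyay and Lipson state a finite-sample bound meant to supply one for every source generated by a probabilistic automaton. We show that their theorem is false, so it has no proof at full strength. Their statistic converges to the wrong value on one of their own examples, and no estimator has a vanishing error bound that is uniform over two-state sources. We then give a short proof of a corrected theorem. It keeps the original tolerance and constants, drops one error term, and uses no synchronization. The price is a modified statistic and one hypothesis on hitting times, which is optimal up to logarithmic factors. For each source, the claimed $O(\log|s|/\sqrt[3]{|s|})$ confidence bands are then valid beyond an explicit input length.

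## I. Motivation, Background & Contribution

The entropy rate measures how many bits per symbol are needed to describe the output of a stationary source. Universal codes estimate it consistently, but consistency does not say how much data is enough. Chattopadhyay and Lipson [1] address this question for probabilistic finite state automata (PFSA). They average the entropies of empirical next-symbol distributions observed after a synchronizing string. Their main theorem [1, Theorem 6] bounds the error with no reference to the size or mixing speed of the automaton.

Later work gives reason for doubt. Kamath and Verdú [2] showed that finite-sample guarantees for Markov chains require a mixing assumption. Han et al. [3] determined the sample complexity for reversible chains under such assumptions, and bounded the bias of the plug-in estimator by coding redundancy. Closest to our positive result is Dębowski [4], who studies maximum likelihood over the same automata and proves consistency of an associated universal code. We know of no earlier correction of [1].

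**The main theorem of [1] is false, and what we prove in its place are different statements.**

- The published inequality fails on a machine drawn in [1] (Theorem 1).
- No other estimator has a source-independent error bound that tends to zero (Theorem 2).
- The original statistic, with corrected sampling, obeys a source-dependent bound (Theorem 3).
- A modified statistic obeys the published inequality, without its last term, whenever the accuracy parameter $\epsilon\le1/2$ satisfies $2\tau+1\le1/\epsilon$ (Theorem 4). Here $\tau$ is a mean hitting time, finite for every PFSA.

The proof of Theorem 4 needs only Lemmas 1, 2 and 4. No result of [1] is used anywhere.

### A. Key Insight

We never try to identify the hidden state. Instead we compare our estimate with the log-likelihood of the data under the true machine. Small automata are too few for any of them to fit the data much better than the truth, so the best fit is close to this log-likelihood. The log-likelihood is a sum along a Markov chain, so Chebyshev's inequality keeps it close to its mean.

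This split into redundancy and fluctuation is standard in source coding; see [3] and, recently, [5]. Here the single parameter $\tau$ controls both parts, because it bounds both the number of states and the variance.

### B. Entropy & Standard Inequalities

**Notation 1.** The alphabet $\Sigma$ has $k\ge2$ letters, and the data string is $s=X_1\cdots X_n$. Logarithms are to base 2, $H$ is Shannon entropy, $h$ is binary entropy, and TV is total variation distance. Throughout, $0<\epsilon\le1/2$. As in [1], put

$$\mathbb B=h(\epsilon)+\epsilon\log(k-1),\qquad C_0=\Big(\frac8e+\frac8{e^2}\Big)(k-1),\qquad C_1=\frac2{\log^2k}.$$

Concavity gives $(1-\epsilon)\log\frac1{1-\epsilon}\ge\epsilon$. Since also $2(k-1)\ge k$, we have

$$\mathbb B\ge\epsilon\log(k/\epsilon)\ge2\epsilon,\qquad C_0\ge2k.\tag{1}$$

We use Hoeffding's inequality in the following form: an average of $N$ independent variables with values in $[0,\log k]$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-C_1N\epsilon^2}$.

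## II. Stochastic Processes & Probabilistic Automata

**Definition 1 (PFSA).** A PFSA $G=(Q,\Sigma,\delta,\pi)$ has a finite state set $Q$. In state $q_{t-1}$ it emits $X_t$ with law $\pi(q_{t-1},\cdot)$ and moves to $q_t=\delta(q_{t-1},X_t)$. The chain $(q_t)$ is required to be irreducible. Its transition matrix is $M$, its stationary law is $\wp$, and $q_0\sim\wp$.

**Notation 2.** We write $\pi(q,x)$ for the probability of emitting the string $x$ from $q$, and $\mathbb E_q$ for expectation given $q_0=q$.

The entropy rate $\lim_n H(X_1,\dots,X_n)/n$ equals

$$H(G)=\sum_q\wp_q\,H(\pi(q,\cdot)).\tag{2}$$

Indeed, the chain rule shows that $H(X_1,\dots,X_n\mid q_0)$ is $n$ times this sum, and conditioning on $q_0$ changes the entropy by at most $\log|Q|$.

### A. Hitting Times

**Definition 2 (Kemeny's Constant).** Let $T_r=\min\{t\ge0:q_t=r\}$, and set

$$\tau=\tau(G)=\max_q\sum_r\wp_r\,\mathbb E_qT_r.$$

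A two-state chain with switching probabilities $a$ and $b$ has $\tau=1/(a+b)$. The next bound is known [6]; we include a proof.

**Lemma 1 (Number of States).** $|Q|\le2\tau+1$.

*Proof.* The mean return time to $q$ is $1/\wp_q$ (Kac's formula). For $r\ne q$, a trip to $r$ and back ends at $q$, so $\mathbb E_qT_r+\mathbb E_rT_q\ge1/\wp_q$. Multiply by $\wp_q\wp_r$ and sum over ordered pairs $q\ne r$. The left side is at most $2\tau$, and the right side is $|Q|-1$. ∎

The next proof waits for a random stationary target, a familiar stopping rule [7].

**Lemma 2 (Variance Bound).** Let $Z_t=F(q_{t-1},X_t,\dots,X_{t+w-1})\ge0$, where $w\ge1$ and $\mathbb E_qZ_1\le c$ for all $q$. Then $S_n=Z_1+\dots+Z_n$ satisfies

$$\operatorname{Var}S_n\le n\big((2w-1)\,\mathbb EZ_1^2+2c\tau\,\mathbb EZ_1\big).$$

*Proof.* Start at $q$ and fix a state $r$. The event $\{t\le T_r\}$ is determined by $q_0,\dots,q_{t-1}$, so the terms of $S_j$ with $t\le T_r$ have total mean at most $c\,\mathbb E_qT_r$. The other terms sum to at most $Z_{T_r+1}+\dots+Z_{T_r+j}$, which has mean $\mathbb E_rS_j$ by the strong Markov property. Averaging over $r\sim\wp$ gives

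$$\mathbb E_qS_j-\mathbb ES_j\le c\tau\qquad\text{for all }q\text{ and }j.$$

For $t+w\le n$, put $j=n-t-w+1$. The Markov property and $Z_t\ge0$ give

$$\operatorname{Cov}(Z_t,\,Z_{t+w}+\dots+Z_n)=\mathbb E\big[Z_t\,(\mathbb E_{q_{t+w-1}}S_j-\mathbb ES_j)\big]\le c\tau\,\mathbb EZ_1.$$

These covariances appear twice in $\operatorname{Var}S_n$. There remain at most $(2w-1)n$ ordered pairs with $|t-t'|<w$, each contributing at most $\mathbb EZ_1^2$. ∎

### B. Symbolic Derivatives

**Definition 3 (Symbolic Derivative [1]).** Let $\#^sx$ count the occurrences of $x$ in $s$, overlaps included. The derivative $\phi^s(x)$ is the distribution on $\Sigma$ proportional to $(\#^sx\sigma)_{\sigma\in\Sigma}$. It is undefined if all these counts vanish.

Our modification pools the counts of all histories that lead to the same vertex of a graph.

**Definition 4 (Pooled Derivative).** An *$m$-graph* is a map $d:\{1,\dots,m\}\times\Sigma\to\{1,\dots,m\}$. Read $s$ along $d$ from vertex 1. Let $n_{v\sigma}$ count the times that $\sigma$ is read at vertex $v$, and let $n_v=\sum_\sigma n_{v\sigma}$.

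The string $s$ has $n$ proper prefixes, including the empty one. If a proper prefix leads to $v$, its *pooled derivative* is $(n_{v\sigma}/n_v)_\sigma$. Let $H_d(s)$ be the average entropy of these $n$ distributions. Put $\widehat H_m(s)=\min_dH_d(s)$, and let $\psi^s$ be the pooled derivative for the first minimizer in some fixed order.

Expanding the entropies gives

$$2^{-nH_d(s)}=\prod_{v,\sigma:\ n_{v\sigma}>0}(n_{v\sigma}/n_v)^{n_{v\sigma}}.\tag{3}$$

By Gibbs' inequality, this is the largest probability that any choice of emission laws on $d$ assigns to $s$.

## III. Failure Of The Distribution-free Bound

**Claim ([1, Theorem 6]).** Let $L$ be the set of strings of length $O(\log(1/\epsilon))$. Let $x_0\in L$ have occurrence probability $p_0>0$, and suppose that $\phi^s(x_0)$ is a vertex of the convex hull of $\{\phi^s(x):x\in L\}$. Then every independently chosen set of strings $\mathcal N$ satisfies

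$$\Pr\Bigg(\bigg|\frac1{|\mathcal N|}\sum_{x\in\mathcal N}H(\phi^s(x_0x))-H(G)\bigg|>\epsilon+2\mathbb B\Bigg)\le C_0\frac{1+\epsilon^2}{n\epsilon^3}+2e^{-C_1|\mathcal N|\epsilon^2}+e^{-\epsilon p_0n}.\tag{4}$$

The first obstruction is that independently chosen strings need not visit the states in their stationary proportions.

**Theorem 1 (Convergence to the Wrong Value).** Let $G$ be the synchronizable machine of [1, Fig. 2]: the binary Markov chain with $\Pr(1\mid0)=0.15$ and $\Pr(0\mid1)=0.25$. Let $\epsilon=10^{-3}$. Let $\mathcal N$ be a finite set of at least $10^7$ nonempty strings, of which a fraction $f\ge0.495$ end in 1; for example, $\mathcal N=\{0,1\}^{24}$. Select $x_0$ from a fixed finite set $L$ by any rule, which may depend on $s$.

Then, as $n\to\infty$, the left side of (4) tends to 1, while the right side tends to a number below $10^{-8}$.

*Proof.* The state is the last symbol emitted, and $\wp=(5/8,3/8)$. Hence $H(G)=\frac58h(0.15)+\frac38h(0.25)$.

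Every string has positive probability. By the ergodic theorem, $H(\phi^s(x_0x))$ converges almost surely to $h(0.15)$ if $x$ ends in 0, and to $h(0.25)$ if $x$ ends in 1. This holds simultaneously for the finitely many pairs $(x_0,x)$. The error therefore converges almost surely to

$$(f-\tfrac38)\big(h(0.25)-h(0.15)\big)>0.12\times0.2=0.024,$$

whereas $\epsilon+2\mathbb B<0.0239$.

On the right of (4), $p_0$ is bounded below over $L$, so the first and third terms tend to zero. The second is at most $2e^{-20}<10^{-8}$. ∎

Uniform sampling of strings, as in [1, Algorithm 1], gives $f$ close to $1/2$. Synchronization is not the problem, since every nonempty string synchronizes this machine exactly.

The second obstruction is slow mixing, and it affects every estimator. The phenomenon is that of [2]. We quantify it by Le Cam's two-point method [8].

**Theorem 2 (No Uniform Bound).** Let $k=3$ and $2\le\tau\le n$. For every estimator $\widetilde H(s)$, possibly randomized, there is a two-state PFSA with $\tau(G)=\tau$ and

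$$\Pr\Big(|\widetilde H-H(G)|\ge\tfrac1{10}\sqrt{\tau/n}\Big)\ge\tfrac14.$$

In particular, at every input length some two-state source forces an error of at least $1/10$ with probability at least $1/4$.

*Proof.* Take $\Sigma=\{0,1,2\}$. The symbol 2 leads to an *idle* state, and the symbols 0 and 1 lead to an *active* state. The idle state emits 2 with probability $1-a$, and the active state emits 2 with probability $b$. In both states, 0 and 1 share the remaining probability equally. Then $\tau(G)=1/(a+b)$, and (2) gives

$$H(G)=\frac{b\,h(a)+a\,h(b)}{a+b}+\frac a{a+b}.\tag{5}$$

Let $\Delta=\frac15\sqrt{\tau/n}$, and let $G_\pm$ have $(a,b)=\frac1{2\tau}(1\pm\Delta,1\mp\Delta)$. The first term of (5) is symmetric in $a$ and $b$, so $H(G_+)-H(G_-)=\Delta$.

In nats, the Kullback–Leibler divergence between Bernoulli laws satisfies $D(y\|z)\le(y-z)^2/(z(1-z))$. The laws of the initial state therefore have divergence at most $4\Delta^2/(1-\Delta^2)\le5\Delta^2$. Since $a,b\in[0.4/\tau,\,0.3]$ and $|a-b|=\Delta/\tau$, each emission adds at most $4\Delta^2/\tau$. By the chain rule, the two laws of $(q_0,s)$ have divergence

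$$D\le5\Delta^2+4n\Delta^2/\tau\le9/25.$$

Pinsker's inequality gives $\mathrm{TV}\le\sqrt{D/2}<1/2$.

The events $\{|\widetilde H-H(G_\pm)|<\Delta/2\}$ are disjoint. Their probabilities under the respective sources thus sum to at most $1+\mathrm{TV}<3/2$, and one of them is below $3/4$. ∎

**Remark 1.**

- No choice of $\mathcal N$ rescues (4), even one made with knowledge of $G$. In the family above, fix $n$ and let $a=b\to0$. With probability tending to $1/2$, we observe $s=22\cdots2$. Then a run of 2s is an admissible $x_0$, with $p_0\to1/2$, and every defined derivative has entropy 0. Yet $H(G)\ge1/2$. At $\epsilon=0.01$ the tolerance is below $0.2$, and the right side of (4) is arbitrarily small for large $n$ and $|\mathcal N|$.
- Theorem 1 exposes Claim B in the corollary to [1, Lemma 7], which equates a uniform average over strings with a stationary average over states. Theorem 2 reflects a separate gap: [1, Lemma 8] applies a Chernoff bound for independent trials to dependent occurrence counts.

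## IV. Entropy Rate For PFSA-generated Processes

### A. Bounds With Ordinary Derivatives

We first show what survives for the original statistic. The following continuity bound is a classical form of the Alicki–Fannes–Winter inequality [9].

**Lemma 3 (Entropy Deviation).** Suppose that finitely valued pairs $(X,Y)$ and $(X',Y')$, with $X,X'\in\Sigma$, differ with probability at most $\epsilon$. Then

$$|H(X\mid Y)-H(X'\mid Y')|\le h(\epsilon)+\epsilon\log k\le\mathbb B+\epsilon.$$

*Proof.* Let $J$ indicate that the pairs differ. They coincide on $\{J=0\}$, so

$$H(X\mid Y)\le H(J)+H(X\mid Y,J)\le h(\epsilon)+\epsilon\log k+H(X'\mid Y',J).$$

The last term is at most $H(X'\mid Y')$. Exchange the pairs for the reverse bound. ∎

Let $\wp_{x_0}$ be the conditional law of the state just after $x_0$ is emitted. As in [1], $x_0$ is *$\epsilon$-synchronizing* if $\wp_{x_0}$ gives mass at least $1-\epsilon$ to some state $q^\star$.

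**Theorem 3 (Corrected Sampling).** Fix an $\epsilon$-synchronizing string $x_0$ of probability $p_0>0$, and fix $\ell\ge0$ with $w=|x_0|+\ell+1\le n$. Put $n'=n-w+1$ and $\eta=\mathrm{TV}(\wp_{x_0}M^\ell,\wp)$.

Draw $N$ times, uniformly and with replacement, from the length-$w$ windows of $s$ that begin with $x_0$. Write each draw as $x_0x\sigma$, and let $\mathcal N$ list the middle parts $x$. Except with probability at most

$$\frac{2k^{\ell+1}(w+\tau)}{n'p_0\epsilon^2}+2e^{-C_1N\epsilon^2},$$

such windows exist and

$$\bigg|\frac1N\sum_{x\in\mathcal N}H(\phi^s(x_0x))-H(G)\bigg|\le3\epsilon+2\mathbb B+\eta\log k.$$

*Proof.* Condition a run of $G$ to begin with $x_0$. Let $R$ be the state then reached, $Y$ the next $\ell$ symbols, and $X$ the symbol after them. Let $P$ be the law of $(Y,X)$.

The entropy $H(X\mid Y,R)$ is the mean of $H(\pi(q,\cdot))$ under $\wp_{x_0}M^\ell$, so it lies within $\eta\log k$ of $H(G)$. Lemma 3, applied to $(X,(Y,R))$ and $(X,(Y,q^\star))$, puts $H(X\mid Y)$ within $\mathbb B+\epsilon$ of $H(X\mid Y,R)$.

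Next let $A(x,\sigma)=\#^sx_0x\sigma/(n'p_0)$, so that $\mathbb EA=P$. Cauchy–Schwarz and Lemma 2, applied to indicators with $c=1$, give

$$\mathbb E\|A-P\|_1^2\le k^{\ell+1}\sum_{x,\sigma}\operatorname{Var}A(x,\sigma)\le\frac{2k^{\ell+1}(w+\tau)}{n'p_0}.$$

By Markov's inequality, $\|A-P\|_1\le\epsilon$ except with the first stated probability. In that case $A\ne0$, and $\widehat P=A/\|A\|_1$ satisfies $\|\widehat P-A\|_1=|1-\|A\|_1|\le\epsilon$. Hence $\mathrm{TV}(\widehat P,P)\le\epsilon$. By maximal coupling and Lemma 3, the conditional entropy of $\sigma$ given $x$ under $\widehat P$ is within $\mathbb B+\epsilon$ of $H(X\mid Y)$.

Given $s$, this conditional entropy is the mean of each sampled term $H(\phi^s(x_0x))$. Hoeffding's inequality supplies the last $\epsilon$. ∎

The factors $k^\ell$ and $1/p_0$ can grow with $1/\epsilon$ in a way that depends on the source. Theorem 3 therefore does not give the rate claimed in [1].

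### B. Bounds With Pooled Derivatives

Pooling removes both factors. The next lemma combines Shtarkov's sum [10], counted essentially as in [4, Eqs. (16)–(18)], with Barron's code-length argument [11].

**Lemma 4 (Bound on Overfitting).** Let $\Lambda=-\log\pi(q_0,s)$, and let $m\ge|Q|$. Then $\widehat H_m\le\Lambda/n$, and for every $u>0$,

$$\Pr\big(\widehat H_m<\Lambda/n-u\big)\le\frac{(m(n+1))^{km}}{n+1}\,2^{-nu}.$$

*Proof.* Label $q_0$ as 1, and pad the graph of $G$ with unused vertices to get an $m$-graph. The maximality in (3) gives $W(s):=2^{-n\widehat H_m(s)}\ge\pi(q_0,s)$, which is the first assertion.

There are $m^{km}$ graphs, and at most $(n+1)^{km-1}$ count tables with total $n$. Each pair of a graph and a table defines a probability law on $\Sigma^n$: normalize the rows, taking empty rows to be uniform. By (3), $W(s)$ is the probability of $s$ under one of these laws. Hence

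$$\sum_{s\in\Sigma^n}W(s)\le m^{km}(n+1)^{km-1}.$$

Given $q_0$, the event in question consists of strings with $\pi(q_0,s)<2^{-nu}W(s)$. Summing over them proves the bound. ∎

**Theorem 4 (Main Theorem).** Let $s$ be generated by a PFSA $G$ with $2\tau(G)+1\le1/\epsilon$. Form $\psi^s$ with $m=\lfloor1/\epsilon\rfloor$. Let $\mathcal N$ list $N$ proper prefixes of $s$, drawn uniformly and with replacement. Then, for all $n,N\ge1$,

$$\Pr\Bigg(\bigg|\frac1N\sum_{x\in\mathcal N}H(\psi^s(x))-H(G)\bigg|>\epsilon+2\mathbb B\Bigg)\le\frac{2k}{n\epsilon^3}+2e^{-C_1N\epsilon^2}.\tag{6}$$

By (1), the right side is at most the sum of the first two terms of (4).

*Proof.* Write $\Lambda=\sum_{t=1}^nZ_t$ with $Z_t=-\log\pi(q_{t-1},X_t)$. Then $\mathbb EZ_1=H(G)$, and $\mathbb E_qZ_1\le\log k$ for all $q$. On $(0,1]$ we have $p\log^2p\le(2\log e)^2/e^2<2$. This gives $\mathbb EZ_1^2\le2k$ and, at $p=1/k$, also $\log^2k\le2k$. Lemma 2 with $w=1$ now yields

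$$\operatorname{Var}\Lambda\le2k(2\tau+1)n.$$

By Chebyshev's inequality and Lemma 4, for all $m\ge|Q|$ and $u>0$,

$$\Pr\big(|\widehat H_m-H(G)|>2u\big)\le\frac{2k(2\tau+1)}{nu^2}+\frac{(m(n+1))^{km}}{n+1}\,2^{-nu}.\tag{7}$$

Take $u=\mathbb B$ and $m=\lfloor1/\epsilon\rfloor$, which is at least $|Q|$ by Lemma 1. We may assume $n\ge n_0:=2k/\epsilon^3$, since otherwise (6) is trivial. By (1), the first term of (7) is at most $k/(2n\epsilon^3)$.

For the second term, note that $\log(m(y+1))/y$ decreases in $y>0$, and that $m(n_0+1)\le(k/\epsilon)^4$. Therefore

$$\frac{km\log(m(n+1))}n\le\frac{4k\log(k/\epsilon)}{\epsilon n_0}=2\epsilon^2\log(k/\epsilon)\le\mathbb B.$$

So the second term is at most $1/(n+1)$, and the two terms sum to at most $2k/(n\epsilon^3)$.

Finally, given $s$, the sampled entropies are independent, lie in $[0,\log k]$, and have mean $\widehat H_m$. Hoeffding's inequality gives (6). ∎

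**Remark 2.**

- The hypothesis on $\tau$ cannot in general be relaxed by more than a factor $O(\log^2(1/\epsilon))$, whatever the estimator. Take $k=3$, $n=\lceil50/\epsilon^3\rceil$ and $N$ large, so that the right side of (6) is below $1/4$. For small $\epsilon$, Theorem 2 violates the bound with $\tau=400n(\epsilon+2\mathbb B)^2=O(\epsilon^{-1}\log^2(1/\epsilon))$.
- The hypothesis alone would not repair (4), since the machine in Theorem 1 has $\tau=2.5$.

**Corollary 1 (To Theorem 4).** Fix $\alpha\in(0,1)$.

1. Let $\epsilon=(4k/(\alpha n))^{1/3}$ and $N\ge\ln(4/\alpha)/(C_1\epsilon^2)$. The band in (6) has width $O(\log n/\sqrt[3]n)$, with a constant depending only on $k$ and $\alpha$. It contains $H(G)$ with probability at least $1-\alpha$ whenever $n\ge4k(2\tau+2)^3/\alpha$.

2. If $m=m(n)\to\infty$ and $m=O(n^{1/3})$, then every PFSA satisfies

$$\limsup_{n\to\infty}\ \Pr\bigg(|\widehat H_m-H(G)|>\sqrt{\frac{8k(2\tau+1)}{\alpha n}}\bigg)\le\alpha.$$

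*Proof.* In the first part, the condition on $n$ gives $1/\epsilon\ge2\tau+2$, so Theorem 4 applies. Each term in (6) is at most $\alpha/2$, and $\mathbb B=O(\epsilon\log(k/\epsilon))$.

For the second part, put $u^2=2k(2\tau+1)/(\alpha n)$ in (7). Eventually $m\ge|Q|$, and the last term tends to zero because $km\log(m(n+1))=o(\sqrt n)$. ∎

The order $\sqrt{\tau/n}$ in the second part matches Theorem 2.

## V. Algorithmic Implementation

The estimator of Theorem 4 takes $s$, $\epsilon$ and $N$ as input.

1. For each $m$-graph with $m=\lfloor1/\epsilon\rfloor$, read $s$ once and record the table $(n_{v\sigma})$.
2. Keep a graph that minimizes $H_d(s)$.
3. Average the pooled entropies over $N$ random prefixes.

Returning $\widehat H_m$ after step 2 removes the sampling term from (6). We included step 3 only to allow a direct comparison with (4).

The search makes $m^{km}$ passes, so it is impractical for small $\epsilon$. Taking instead the largest $m$ with $m^{km}\le n$ costs $O(n^2)$ arithmetic operations for a fixed alphabet, and preserves the second part of Corollary 1. Computing the estimate does not require $\tau$, but certifying its error bar requires an upper bound on $\tau$.

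## VI. Summary & Conclusion

The finite-sample theorem of [1] fails for two independent reasons: its statistic weights the states incorrectly, and its bound ignores slow mixing. Sampling from the data corrects the weights, and a bound on Kemeny's constant controls the mixing. With pooled counts, the intended inequality then follows from a counting argument and a variance estimate. The width of the resulting confidence bands is independent of the source. The input length at which they become valid necessarily depends on it.
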